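\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Rm}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{{\mathcal D}}
\DeclareMathOperator{\sgn}{sgn}

\title{The sharp convergence time of a differential equations method for $l_1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moscoso, Novikov, Papanicolaou and Ryzhik proved that the saddle point flow of an augmented Lagrangian converges to the solution of minimal $l_1$ norm of a linear system, if that solution is unique. We determine how long this takes. Assuming only uniqueness, we prove exponential convergence after a delay given by an explicit sum over the entries of the solution. The estimate has universal constants, allows noise, and holds also for the thresholding algorithm with a fixed step. For every sparse vector and every large relaxation parameter, we construct a well conditioned matrix for which it is attained up to constants. The proof rests on an equipartition inequality for the primal and dual displacements.
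\end{abstract}

\section{Introduction}

We study the recovery of a vector $\bar x\in\Rm^n$ from data $y=A\bar x\in\Rm^m$ through the problem
\begin{equation}\label{l1}
\min\|x\|_{l_1},\quad\hbox{subject to } Ax=y.
\end{equation}
With array imaging in mind, Moscoso, Novikov, Papanicolaou and Ryzhik \cite{MNPR} proposed to solve \eqref{l1} by following the system
\begin{equation}\label{ode}
\dot x\in-\tau\partial\|x\|_{l_1}+A^*(z+y-Ax),\qquad \dot z=y-Ax,
\end{equation}
with $x(0)=x_0$, $z(0)=0$ and a fixed $\tau>0$. They named its discretization GeLMA:
\begin{equation}\label{gelma}
x_{k+1}=\eta_{\tau h}\big(x_k+hA^*(z_k+y-Ax_k)\big),\qquad z_{k+1}=z_k+h(y-Ax_k).
\end{equation}
Here $z_0=0$, and $\eta_a(x)=\sgn(x)\max(|x|-a,0)$ acts on each component. We write $\|\cdot\|$ for the $l_2$ norm and the associated operator norm.

The main theorem of \cite{MNPR} says that if $A$ has full rank and $\bar x$ is the only minimizer of \eqref{l1}, then $x(t)$ stays within $\delta$ of $\bar x$ after some time $T(\delta)$. It gives no formula for $T(\delta)$. The fast convergence seen in the computations, and the robustness to noise, are left there as open questions.

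Much has since been learned about related methods. Demanet and Zhang \cite{DZ} found the eventual linear rate of the Douglas--Rachford iteration for \eqref{l1}. The primal-dual hybrid gradient method (PDHG) of \cite{CP} converges linearly on linear programs, at a rate governed by a global Hoffman constant. Lu and Yang \cite{LY} refined this to a two-stage estimate, which involves local Hoffman constants and the distance to degeneracy of the primal-dual pair that the iterates happen to select. See also \cite{DILY}, and \cite{KY} for examples of long plateaus. Bounds in terms of the stability of \eqref{l1} alone are known for averaged iterates, with $T(\delta)$ of order $1/\delta$, and for methods that restart and change their parameters, with $T(\delta)$ of order $\log(1/\delta)$ \cite{Col,RBA}. For noise of size $\eps$, the averaged iterates are analyzed in \cite{MMRV} at a stopping time of order $1/\eps$.

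In this paper we find $T(\delta)$ for \eqref{ode} and \eqref{gelma} themselves. Assume $\bar x\ne0$, let $\rho_1\le\dots\le\rho_s$ be the moduli of its nonzero entries in \emph{increasing} order, and set
\begin{equation}\label{H}
r_j=(\rho_1^2+\dots+\rho_j^2)^{1/2},\qquad H(\delta)=\sum_{j:\ r_j>\delta}\frac{\rho_j}{r_j^2}.
\end{equation}
A special case of our results is that, for each $\bar x$, with $x_0=0$, $\tau\ge4\|\bar x\|$ and $\delta\le\|\bar x\|/4$,
\begin{equation}\label{law}
c\Big(\log\frac{\|\bar x\|}{\delta}+\tau H(2\delta)\Big)\le\sup_A T(\delta)\le
C\Big(\log\frac{\|\bar x\|}{\delta}+\tau H(c\delta)\Big).
\end{equation}
The supremum is over matrices with the restricted isometry property, and $c$, $C$ always denote positive universal constants. The general upper bound needs only the uniqueness of $\bar x$. It involves neither the rank of $A$ nor any property of the limit of $z(t)$.

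The closest earlier estimate known to us is that of Osher, Ruan, Xiong, Yao and Yin \cite{ORXYY} for a different system, the inverse scale space flow. Under an irrepresentability condition, which keeps the trajectory on the support of $\bar x$, they recover the signs in a time of order $(1+\log s)/\rho_1$. We borrow their idea of bounding a Bregman distance by the entries whose sign is still wrong. Our trajectories may leave the support, and they oscillate. The new tool that handles this is Lemma~\ref{lem-equi}.

We state the two main results, Theorems~\ref{thm-upper} and~\ref{thm-lower}, in Section~\ref{sec:main}, and deduce \eqref{law} in Section~\ref{sec:appl}. The upper bound is proved in Section~\ref{sec:upper}, with the proofs of the lemmas postponed to Section~\ref{sec:lemmas}. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists what remains open.

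\section{Formulation and main results}\label{sec:main}

In all statements, $x(t)$ is either the strong solution of \eqref{ode}, or the iterate $x_k$ of \eqref{gelma} at the time $t=kh$, with any step
\begin{equation}\label{step}
0<h\le\tfrac12\min(1,\|A\|^{-2}).
\end{equation}
We let $T(\delta)$ be the first time such that $\|x(t)-\bar x\|\le\delta$ for all $t\ge T(\delta)$.

\subsection{The condition numbers}

It is asserted in \cite[Theorem 2.4]{MNPR} that $T(\delta)$ depends only on $\delta$, $x_0$ and $\|AA^*\|$. This cannot be taken literally. If $A={\rm diag}(1,\sigma)$ with small $\sigma$, $\bar x=(0,1)$ and $x_0=0$, the solution of \eqref{ode} has $x(t)=0$ until $t=\tau\sigma^{-2}-1$. Some measure of conditioning must enter, and we use the standard sharpness inequality \cite{Col,FR,RBA}.

\begin{prop}\label{prop-sharp}
A vector $\bar x$ is the unique minimizer of \eqref{l1} with $y=A\bar x$ if and only if there are $\nu>0$ and $K\ge1$ such that
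\begin{equation}\label{sharp}
\|x-\bar x\|\le\frac1\nu\big(\|x\|_{l_1}-\|\bar x\|_{l_1}\big)+K\|A(x-\bar x)\|\quad\hbox{for all }x\in\Rm^n.
\end{equation}
\end{prop}
{\bf Proof.} Clearly \eqref{sharp} implies uniqueness. Conversely, let
\[
g(e)=\sum_{\bar x_j\ne0}\sgn(\bar x_j)e_j+\sum_{\bar x_j=0}|e_j|.
\]
Then $g(e)\le\|\bar x+e\|_{l_1}-\|\bar x\|_{l_1}$, with equality for small $e$. Hence $g>0$ on $\ker A\setminus\{0\}$. The open sets $\{g(e)+\lambda\|Ae\|>0\}$ increase with $\lambda$ and cover the unit sphere. By compactness and homogeneity, $g(e)+\lambda\|Ae\|\ge\nu\|e\|$ for some $\lambda,\nu>0$. Take $K=\max(1,\lambda/\nu)$.~$\Box$

\medskip
We denote by $\kappa$ the norm of the submatrix of $A$ formed by the columns in the support of $\bar x$. Taking $x=0$ in \eqref{sharp} shows that $K\kappa\ge1$. We also set
\begin{equation}\label{Lambda}
\Lambda=K+\frac{\|x_0-\bar x\|}{\tau\nu},\qquad
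V=\begin{cases}\|y\|,&\hbox{if $x_0=0$ and $\tau\ge\|A^*y\|_{l_\infty}$,}\\ \tau\nu,&\hbox{otherwise.}\end{cases}
\end{equation}

\subsection{The upper bound}

\begin{thm}\label{thm-upper}
There are universal constants $C_0,c_0>0$ with the following property. Let $\bar x\neq 0$ satisfy \eqref{sharp}, let $\|y-A\bar x\|\le\eps$, and let $\tau>0$ and $x_0$ be arbitrary. If $\delta>0$ and $\Lambda\eps\le c_0\delta$, then $\|x(t)-\bar x\|\le\delta$ whenever
\begin{equation}\label{window}
C_0\Big[(K^2+\Lambda)\log\Big(2+\frac{\Lambda V}{\delta}\Big)+\Lambda^2\tau H\Big(\frac{c_0\delta}{\Lambda\kappa}\Big)\Big]\le t\le\frac{\tau\nu\Lambda}{\eps}.
\end{equation}
For $\eps=0$ there is no upper restriction on $t$.
\end{thm}

By Proposition~\ref{prop-sharp}, this contains the convergence theorem of \cite{MNPR}. To interpret the second term, note that
\begin{equation}\label{Hbound}
H(\delta)\le\min\Big(\frac{\sqrt{2s}}{\delta},\ \frac{3+\log s}{\rho_1}\Big).
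\end{equation}
Indeed, $\rho_j^2/r_j^4$ is at most $r_j^{-2}$, and at most $r_{j-1}^{-2}-r_j^{-2}$ for $j\geq2$. Thus $\sum_{r_j>\delta}\rho_j^2/r_j^4\le2/\delta^2$, and the Cauchy--Schwarz inequality gives the first bound. The second follows from the first with $\delta=\rho_1\sqrt s$, because the remaining terms contribute at most $\rho_1^{-1}\sum_{r_j\le\rho_1\sqrt s}\rho_j^2/r_j^2\le\rho_1^{-1}(1+\log s)$.

With exact data, the error therefore decays exponentially at a rate at least $c/(K^2+\Lambda)$, after a delay that is at most logarithmic in $s$ when $\Lambda$ and $\tau/\rho_1$ are fixed. Entries whose combined size is well below the target accuracy cause no delay, however small or numerous they are.

\subsection{The lower bound}

The function $H$ and the factor $K^2$ are both necessary, for every $\bar x$.

\begin{thm}\label{thm-lower}
Let $\bar x\in\Rm^s$ have no zero entries, and let $0<\sigma\le1$, $\tau\ge4\|\bar x\|$ and $0<\delta\le\|\bar x\|/4$. There is an $s\times s$ matrix $A$ with $\frac12\sigma^2I\le A^*A\le\sigma^2I$ such that, for $y=A\bar x$ and $x_0=0$,
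\begin{equation}\label{lower}
T(\delta)\ge\frac{1}{129\,\sigma^2}\Big(\log\frac{\|\bar x\|}{\delta}+\tau H(2\delta)\Big).
\end{equation}
\end{thm}

Since $\|x\|_{l_1}-\|\bar x\|_{l_1}\ge-\sqrt s\|x-\bar x\|$, such a matrix satisfies \eqref{sharp} with $\nu=\sqrt s$ and $K=3/\sigma$. Then $\Lambda\le4/\sigma$, $\kappa\le\sigma$ and $V\le\sigma\|\bar x\|$, so Theorem~\ref{thm-upper} gives the matching estimate
\[
T(\delta)\le C\sigma^{-2}\Big(\log\frac{\|\bar x\|}{\delta}+\tau H(c\delta)\Big).
\]
If all entries have modulus $\rho$, then $H(0)=\rho^{-1}(1+\frac12+\dots+\frac1s)$. The factor $\log s$ in \eqref{Hbound} thus occurs in the actual dynamics, already for matrices of condition number at most $\sqrt2$.

\section{Application to sparse recovery and array imaging}\label{sec:appl}

Suppose that $A$ has the restricted isometry property
\begin{equation}\label{rip}
\tfrac12\|x\|^2\le\|Ax\|^2\le\tfrac32\|x\|^2\quad\hbox{for all $x$ with at most $2s$ nonzero entries.}
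\end{equation}
By \cite[Theorems 4.25 and 6.13]{FR}, every $\bar x$ with $s$ nonzero entries then satisfies \eqref{sharp} with $\nu=c\sqrt s$ and $K=C$.

\begin{corollary}\label{cor-rip}
Assume \eqref{rip}, and let $x_0=0$ and $\tau\ge\|A^*y\|_{l_\infty}$.

(i) If $y=A\bar x$ and $\delta\le\|\bar x\|/4$, then $T(\delta)\le C\big(\log(\|\bar x\|/\delta)+\tau H(c\delta)\big)$.

(ii) If $\|y-A\bar x\|\le\eps$ with $0<\eps\le\|\bar x\|/4$, then $\|x(t)-\bar x\|\le C\eps$ whenever
\[
C\Big(\log\frac{\|\bar x\|}{\eps}+\tau H(\eps)\Big)\le t\le\frac{c\,\tau\sqrt s}{\eps}.
\]

(iii) If $m\ge Cs\log(en/s)$, $\tau\ge4\|\bar x\|$ and $\delta\le\|\bar x\|/4$, then \eqref{law} holds for exact data, with the supremum over the $m\times n$ matrices that satisfy \eqref{rip}.
\end{corollary}
{\bf Proof.} In (i) and (ii) we have $\|y-A\bar x\|\le\|A\bar x\|/2$. Hence
\[
\tfrac14\|\bar x\|^2\le\tfrac12\|A\bar x\|^2\le\langle y,A\bar x\rangle\le\tau\sqrt s\,\|\bar x\|.
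\]
It follows that $1\le\Lambda\le C$, $\kappa\le C$ and $V\le C\|\bar x\|$. Now apply Theorem~\ref{thm-upper}, with $\delta=C\eps$ in (ii). For (iii), take a block diagonal matrix. On the support of $\bar x$ use the matrix of Theorem~\ref{thm-lower} with $\sigma=1$. Off the support use any $(m-s)\times(n-s)$ matrix that satisfies \eqref{rip}; one exists by \cite[Chapter 9]{FR}. The components off the support remain zero, so \eqref{lower} applies.~$\Box$

\medskip
In the imaging problem of \cite{MNPR}, the entries of $\bar x$ are the reflectivities of $s$ scatterers, the columns of $A$ are the array responses of the pixels, and $\tau$ is chosen as a multiple, larger than one, of $\|A^*y\|_{l_\infty}$. We regard complex data as real vectors of twice the length. If the columns are normalized and their mutual inner products are at most $1/(4s)$ in modulus, then \eqref{rip} holds by Gershgorin's theorem. By \eqref{Hbound}, thresholding $x(t)$ at $\rho_1/2$ then locates all the scatterers once
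\[
t\ge C\Big(\log\frac{2\|\bar x\|}{\rho_1}+\frac{\tau}{\rho_1}\log(2s)\Big),
\]
whatever the number of pixels. With weak noise, the error reaches the noise level in a time logarithmic in $1/\eps$ and stays there up to a time of order $1/\eps$. The stopping time therefore needs little tuning.

\section{Proof of Theorem~\ref{thm-upper}}\label{sec:upper}

\subsection{Reduction to an implicit scheme}

Write $u_k=x_k-x_{k-1}$ and $v_k=y-Ax_k$. We work with the scheme
\begin{equation}\label{scheme}
Mu_k=h\big(A^*(z_k+\beta v_k)-\tau\xi_k\big),\qquad z_k=z_{k-1}+hv_k,\qquad \xi_k\in\partial\|x_k\|_{l_1},
\end{equation}
for $k\ge1$, where $M$ is symmetric and
\begin{equation}\label{param}
\begin{gathered}
\tfrac12I\le M\le I,\qquad 0<h\le1,\qquad 0\le\beta\le1,\qquad 2\beta+h\ge\tfrac12,\\
\|z_0\|\le\tfrac12(\eps+\|x_0-\bar x\|).
\end{gathered}
\end{equation}
It includes the following three cases.

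(a) With $M=I$, $\beta=1$ and $z_0=0$, it is the implicit Euler scheme for the maximal monotone system \eqref{ode}. By the Crandall--Liggett theorem \cite{CL}, $x_N\to x(t)$ when $h=t/N$ and $N\to\infty$.

(b) In \eqref{gelma}, put $\tilde z_k=z_{k+1}$. Since $v_{k-1}=v_k+Au_k$, we have
\[
z_{k-1}+v_{k-1}=\tilde z_k+(1-2h)v_k+(1-h)Au_k.
\]
So $(x_k,\tilde z_k)$ solves \eqref{scheme} with $M=I-h(1-h)A^*A$, $\beta=1-2h$ and $\tilde z_0=hv_0$. The conditions \eqref{param} follow from \eqref{step}, which also gives $h\|A\|\le1/2$. We drop the tilde. Such changes of metric go back to \cite{HY}.

(c) With $\|A\|^2\le1/2$, $M=I-A^*A$, $h=1$, $\beta=0$ and $z_0=0$, it is PDHG in the form $x_{k+1}=\eta_\tau(x_k+A^*(z_k+v_k))$, $z_{k+1}=z_k+v_{k+1}$.

It suffices to prove the theorem for \eqref{scheme} in these cases, with $t=Nh$. In particular, it holds for PDHG as well. We use the notation
\[
|x|^2=\langle Mx,x\rangle,\qquad w=(x,z),\qquad |w|^2=|x|^2+\|z\|^2,\qquad\mu=\tau\nu,
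\]
so that $|x|\le\|x\|\le\sqrt2|x|$. Let
\[
F(x,z)=\tau\|x\|_{l_1}+\langle z,y-Ax\rangle+\frac\beta2\|y-Ax\|^2,\qquad F_k=F(x_k,z_k),
\]
and let $D_k(x)=\tau(\|x\|_{l_1}-\langle\xi_k,x\rangle)\ge0$ be the Bregman distance. Expanding the squares and using \eqref{scheme} and $\langle\xi_k,x_k\rangle=\|x_k\|_{l_1}$, we get, for all $x$ and $z$,
\begin{align}
F(x,z_k)-F_k&=D_k(x)+\frac\beta2\|A(x_k-x)\|^2+\frac{|x_k-x|^2-|x_{k-1}-x|^2+|u_k|^2}{2h},\label{evix}\\
F_k-F(x_k,z)&\ge\frac{\|z_k-z\|^2-\|z_{k-1}-z\|^2}{2h}.\label{eviz}
\end{align}

\subsection{Outline of the proof}

The Lyapunov function in \cite{MNPR} is the squared speed of the trajectory. We use instead its displacement over a time window of length comparable to $\Lambda$. Set
\[
B=10^4,\qquad \ell=\lceil B\Lambda/h\rceil,\qquad L=\ell h\in[B\Lambda,2B\Lambda],\qquad
q_k=\max_{1\le p\le\ell}|w_{k+p}-w_k|.
\]
We will show that $q_k$ controls the error, and estimate the time it takes to halve. The lemmas below are proved in Section~\ref{sec:lemmas}. In all of them, $0\le a<b$ are integers and $S=(b-a)h$. The first collects the consequences of monotonicity.

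\begin{lemma}\label{lem-contr}
For each $p$, the sequence $|w_{k+p}-w_k|$ is nonincreasing, and hence so is $q_k$. Moreover,
\begin{equation}\label{vel}
\Big(h\sum_{k=a+1}^b\|v_k\|^2\Big)^{1/2}\le\Big(\frac{\sqrt S}{L}+\sqrt2\Big)q_a,\qquad\sum_{k=a+1}^{a+\ell}|u_k|^2\le4q_a^2.
\end{equation}
If $x_0=0$ and $\tau\ge\|A^*y\|_{l_\infty}$, then $|w_k-w_{k-1}|\le h\|y\|$ for all $k\ge1$.
\end{lemma}

The second is the equipartition inequality. It says that the dual variable cannot keep moving unless the primal variable moves too, or the Lagrangian increases.

\begin{lemma}\label{lem-equi}
For every $x\in\Rm^n$,
\begin{equation}\label{equi}
Sq_b^2\le6q_a\,h\sum_{k=a+1}^{b+\ell}|x_k-x|+4Lq_a^2+2L\max_{0\le j\le\ell}\ h\sum_{i=1}^j(F_{b+i}-F_{a+i}).
\end{equation}
\end{lemma}

Now let $c_0=1/(40B^2)$, and let $t=Nh$ satisfy \eqref{window}. We take $C_0$ so large that $t\ge L$, that is, $\ell\le N$.

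\begin{lemma}\label{lem-apriori}
We have $|w_k-(\bar x,0)|\le10\mu\Lambda$ for $0\le k\le2N$.
\end{lemma}

Thus $\|x_N-\bar x\|\le15\mu\Lambda$, and we may assume that $\delta\le15\mu\Lambda$. Next, we treat the weakest entries of $\bar x$ as noise. Put $r_0=0$, and let $j_0$ be the largest index with $r_{j_0}\le c_0\delta/(\Lambda\kappa)$. Let $x^\circ$ be obtained from $\bar x$ by setting its $j_0$ smallest nonzero entries to zero, and put
\[
e_k=x_k-x^\circ,\qquad\gamma=2c_0\delta/\Lambda,\qquad q_*=\delta/10.
\]
As $\Lambda\kappa\ge1$, our choices give
\begin{equation}\label{small}
\|\bar x-x^\circ\|=r_{j_0}\le c_0\delta\le\mu\Lambda,\qquad\|y-Ax^\circ\|\le\gamma\le\mu\Lambda,\qquad L\gamma\le q_*/B.
\end{equation}
The next lemma uses sharpness to bound the first sum in \eqref{equi}.

\begin{lemma}\label{lem-mean}
We have $|e_k|\le2\max(q_k,q_*)$ for $0\le k\le N$. If $b\le2N$, then
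\begin{equation}\label{mean}
h\sum_{k=a+1}^b\|e_k\|\le12\Lambda\big(|w_b-w_a|+S\gamma\big)+Kh\sum_{k=a+1}^b\|v_k\|.
\end{equation}
\end{lemma}

The increase of the Lagrangian is limited by the Bregman distance, to which only the entries not yet recovered contribute.

\begin{lemma}\label{lem-breg}
If $k\geq1$, $\|e_k\|\le r$ and $r\ge q_*$, then
\[
D_k(x^\circ)\le\cD(r):=2\tau\sum_{j>j_0:\ r_j\le2r}\rho_j.
\]
\end{lemma}

Together, these estimates bound the halving time.

\begin{lemma}\label{lem-half}
If $b\le N$, $q_b\ge q_*$ and $q_b\ge q_a/2$, then
\[
S\le B^2K^2+BL+10L^2\,\frac{\cD(5q_a)}{q_a^2}.
\]
\end{lemma}

\subsection{The end of the proof of Theorem~\ref{thm-upper}}

If $q_N\le q_*$, then Lemma~\ref{lem-mean} and \eqref{small} give $\|x_N-\bar x\|\le2\sqrt2q_*+c_0\delta\le\delta$, as required. Suppose that $q_N>q_*$. Split $\{0,\dots,N\}$ into the integer intervals
\[
I_i=\{k\le N:\ 2^iq_*<q_k\le2^{i+1}q_*\},\qquad i\ge0.
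\]
Lemmas~\ref{lem-contr} and~\ref{lem-apriori} give $q_0\le2B\Lambda V$ in both cases of \eqref{Lambda}. So at most $C\log(2+\Lambda V/\delta)$ of these intervals are nonempty. Applying Lemma~\ref{lem-half} to the endpoints of $I_i$, we obtain
\[
h\,\#I_i\le h+B^2K^2+BL+1000L^2\,\frac{\cD(2^i\delta)}{(2^i\delta)^2}.
\]
We sum the last terms by changing the order of summation:
\[
\sum_{i\ge0}\frac{\cD(2^i\delta)}{(2^i\delta)^2}=2\tau\sum_{j>j_0}\rho_j\sum_{i\ge0:\ 2^i\delta\ge r_j/2}(2^i\delta)^{-2}
\le11\tau\sum_{j>j_0}\frac{\rho_j}{r_j^2}=11\tau H\Big(\frac{c_0\delta}{\Lambda\kappa}\Big).
\]
Therefore $t\le h\sum_i\#I_i$ is at most a universal multiple of the bracket in \eqref{window}, and this multiple does not depend on $C_0$. For a larger $C_0$ we have a contradiction.~$\Box$

\section{Proofs of the auxiliary lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem-contr}}

Subtract \eqref{scheme} at the step $k$ from \eqref{scheme} at the step $k+p$, and denote the differences by primes. Since $\langle\xi_k',x_k'\rangle\ge0$ and $Ax_k'=-v_k'$, we have
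\[
\langle Mu_k',x_k'\rangle+h\langle z_k'+\beta v_k',v_k'\rangle\le0.
\]
This is the same as
\begin{equation}\label{contr}
|w_k'|^2+|u_k'|^2+h(h+2\beta)\|v_k'\|^2\le|w_{k-1}'|^2.
\end{equation}
The monotonicity follows. Summing \eqref{contr}, we get for $p\le\ell$
\[
\sum_{k>a}|u_{k+p}-u_k|^2\le q_a^2,\qquad h\sum_{k>a}\|v_{k+p}-v_k\|^2\le2q_a^2.
\]
Now \eqref{vel} follows from the Minkowski inequality and the identities
\[
v_k=\frac{z_{k+\ell}-z_k}{L}+\frac1\ell\sum_{p=1}^\ell(v_k-v_{k+p}),\qquad
u_k=\frac{x_{k+\ell}-x_k}{\ell}+\frac1\ell\sum_{p=1}^\ell(u_k-u_{k+p}).
\]
Finally, let $x_0=0$ and $\tau\ge\|A^*y\|_{l_\infty}$. In each of the cases (a)--(c), $z_0+\beta v_0=\theta y$ with $\theta\in[0,1]$. So \eqref{scheme} holds also for $k=0$, with $w_{-1}=(0,z_0-hy)$ and $\xi_0=\theta A^*y/\tau$. Then \eqref{contr} gives $|w_k-w_{k-1}|\le|w_0-w_{-1}|=h\|y\|$.~$\Box$

\subsection{Proof of Lemma~\ref{lem-equi}}

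Let $X_{k,i}=|x_k-x_i|^2$ and $Z_{k,i}=\|z_k-z_i\|^2$. We double the time variable, as in the theory of contraction semigroups, but use only the primal equation at one time and only the dual equation at the other. Add \eqref{evix} at the step $k$ with $x=x_i$ to \eqref{eviz} at the step $i$ with $z=z_k$. The terms $F(x_i,z_k)$ cancel, leaving
\[
X_{k,i}-X_{k-1,i}+Z_{k,i}-Z_{k,i-1}\le2h(F_i-F_k).
\]
Choose $p\le\ell$ with $|w_{b+p}-w_b|=q_b$, and sum over $i=k+1,\dots,k+p$. With $Y_k=\sum_{j=2}^{p+1}X_{k,k+j}$, the result is
\[
Z_{k,k+p}\le X_{k,k+p+1}+Y_{k-1}-Y_k+2h\sum_{j=1}^p(F_{k+j}-F_k).
\]
Now sum over $k=a+1,\dots,b$. As $Y_b\ge X_{b,b+p+1}$ and $Y_a\le4\ell q_a^2$, we obtain
\begin{equation}\label{ZX}
h\sum_{k=a+1}^bZ_{k,k+p}\le h\sum_{k=a+1}^{b-1}X_{k,k+p+1}+4Lq_a^2+2h^2\sum_{j=1}^p\sum_{i=1}^j(F_{b+i}-F_{a+i}).
\end{equation}
Add $h\sum_{k=a+1}^bX_{k,k+p}$ to both sides. By Lemma~\ref{lem-contr}, the left side becomes at least $Sq_b^2$. On the right side, use
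\[
X_{k,k+p}\le q_a(|x_k-x|+|x_{k+p}-x|),\qquad X_{k,k+p+1}\le2q_a(|x_k-x|+|x_{k+p+1}-x|).
\]
This gives \eqref{equi}.~$\Box$

\subsection{Proof of Lemma~\ref{lem-apriori}}

Let $x'$ be any vector that satisfies \eqref{sharp} in place of $\bar x$. Let $\|y-Ax'\|\le\eps'$ and $w'=(x',0)$, and put
\[
E=\tau h\sum_{k=a+1}^b\big(\|x_k\|_{l_1}-\|x'\|_{l_1}\big).
\]
Adding \eqref{evix} with $x=x'$ to \eqref{eviz} with $z=0$, and summing in $k$, we find
\begin{equation}\label{Eup}
E\le\frac{|w_a-w'|^2-|w_b-w'|^2}{2}+h\eps'\sum_{k=a+1}^b\Big(\|z_k\|+\frac{\eps'}2\Big).
\end{equation}
The mean $\hat x$ of $x_{a+1},\dots,x_b$ satisfies $y-A\hat x=(z_b-z_a)/S$. Convexity and \eqref{sharp} therefore give
\begin{equation}\label{Elow}
E\ge\mu S\big(\|\hat x-x'\|-K\eps'\big)-\mu K\|z_b-z_a\|.
\end{equation}
Take $x'=\bar x$, $\eps'=\eps$, $a=0$ and $b\le2N$, and let $R=\max_{k\le2N}|w_k-w'|$. From \eqref{window} and $t\ge1$ we have $S\eps\le2\mu\Lambda$ and $\eps\le\mu\Lambda$. By \eqref{param}, $|w_0-w'|\le2\mu\Lambda$. Then \eqref{Eup} and \eqref{Elow} imply
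\[
R^2\le10(\mu\Lambda)^2+8\mu\Lambda R,
\]
so that $R\le10\mu\Lambda$.~$\Box$

\subsection{Proof of Lemma~\ref{lem-mean}}

The vector $x^\circ$ satisfies \eqref{sharp} with the same $\nu$ and $K$. To see this, apply \eqref{sharp} to $x+\bar x-x^\circ$, and use $\|\bar x\|_{l_1}=\|x^\circ\|_{l_1}+\|\bar x-x^\circ\|_{l_1}$. We may thus take $x'=x^\circ$ and $\eps'=\gamma$ above. For $k\le2N$, Lemma~\ref{lem-apriori} and \eqref{small} give $|w_k-w'|\le11\mu\Lambda$ and $\|z_k\|\le10\mu\Lambda$. So \eqref{Eup} yields
\begin{equation}\label{Eup2}
E\le11\mu\Lambda\big(|w_b-w_a|+S\gamma\big).
\end{equation}
Applying \eqref{sharp} to each $x_k$ gives $E\ge\mu h\sum_{k=a+1}^b(\|e_k\|-K\gamma-K\|v_k\|)$, and \eqref{mean} follows. Next, take $a=k\le N$ and $b=k+\ell$ in \eqref{Elow} and \eqref{Eup2}:
\[
\|\hat x-x^\circ\|\le12\Lambda\Big(\frac{q_k}{L}+\gamma\Big)\le\frac{12}{B}(q_k+q_*).
\]
Since $|x_k-\hat x|\le q_k$, this proves the bound on $|e_k|$.~$\Box$

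\subsection{Proof of Lemma~\ref{lem-breg}}

Label the coordinates so that $|\bar x_j|=\rho_j$ for $j\le s$. Let $I$ be the set of $j\in(j_0,s]$ with $\xi_{k,j}\ne\sgn\bar x_j$. For these $j$ we have $x_{k,j}\bar x_j\le0$. Hence
\[
\sum_{j\in I}\rho_j^2\le r^2,\qquad D_k(x^\circ)\le2\tau\sum_{j\in I}\rho_j.
\]
Let $i$ be the largest index with $r_i\le2r$. As $r_{j_0}\le q_*\le r$, we have $i\ge j_0$. Put $J=\{j_0+1,\dots,i\}$. If $I\subset J$ we are done. Otherwise $i<s$ and $\rho_{i+1}\le r$, so that
\[
\sum_{j\in J}\rho_j^2=r_{i+1}^2-\rho_{i+1}^2-r_{j_0}^2\ge2r^2\ge\sum_{j\in I}\rho_j^2.
\]
Since the $\rho_j$ are nondecreasing, it follows that
\[
\sum_{I\setminus J}\rho_j\le\frac1{\rho_{i+1}}\sum_{I\setminus J}\rho_j^2\le\frac1{\rho_{i+1}}\sum_{J\setminus I}\rho_j^2\le\sum_{J\setminus I}\rho_j.
\]
Thus $\sum_I\rho_j\le\sum_J\rho_j$ in this case too.~$\Box$

\subsection{Proof of Lemma~\ref{lem-half}}

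Write $q=q_a$, so that $L\gamma\le q/B$. We may assume that $S\ge B^2K^2+BL$. We estimate the terms of \eqref{equi} with $x=x^\circ$.

The steps $a+1,\dots,b+\ell$ take a time $S+L\le2S$. Splitting them into windows gives $|w_{b+\ell}-w_a|\le3Sq/L$. By \eqref{vel} and the Cauchy--Schwarz inequality, $h\sum\|v_k\|\le2Sq/L+2\sqrt Sq$ over these steps. Hence \eqref{mean} gives
\begin{equation}\label{h1}
h\sum_{k=a+1}^{b+\ell}|e_k|\le12\Lambda\Big(\frac{3Sq}{L}+\frac{2Sq}{BL}\Big)+\frac{2KSq}{L}+2K\sqrt Sq\le\frac{41}{B}Sq.
\end{equation}

For the Lagrangian term, put $P_k=F(x^\circ,z_k)-F_k$. Since $\|z_{b+i}-z_{a+i}\|\le2Sq/L$, we have
\begin{equation}\label{h2}
F_{b+i}-F_{a+i}=P_{a+i}-P_{b+i}+\langle z_{b+i}-z_{a+i},y-Ax^\circ\rangle\le P_{a+i}-P_{b+i}+\frac{2Sq^2}{BL^2}.
\end{equation}
Let $1\le j\le\ell$. From \eqref{evix} and Lemma~\ref{lem-mean},
\begin{equation}\label{h3}
h\sum_{i=1}^jP_{b+i}\ge-\tfrac12|e_b|^2\ge-2q^2.
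\end{equation}
For $i\le\ell$ we have $|e_{a+i}|\le|e_a|+q\le3q$, and so $\|e_{a+i}\|\le5q$. Also, by \eqref{vel},
\[
\Big(h\sum_{i=1}^\ell\|Ae_{a+i}\|^2\Big)^{1/2}\le(L^{-1/2}+\sqrt2)q+\sqrt L\gamma\le2q.
\]
We insert these bounds, Lemma~\ref{lem-breg} and the second bound of \eqref{vel} into \eqref{evix}:
\begin{equation}\label{h4}
h\sum_{i=1}^jP_{a+i}\le L\cD(5q)+2q^2+\tfrac92q^2+2q^2\le L\cD(5q)+9q^2.
\end{equation}
Using \eqref{h1}--\eqref{h4} in \eqref{equi}, we arrive at
\[
\frac{Sq^2}{4}\le\frac{246}{B}Sq^2+4Lq^2+2L\big(L\cD(5q)+11q^2\big)+\frac4BSq^2\le\frac{276}{B}Sq^2+2L^2\cD(5q).
\]
As $B=10^4$, this gives $S\le10L^2\cD(5q)/q^2$.~$\Box$

\section{The proof of Theorem~\ref{thm-lower}}\label{sec:lower}

By permuting the columns and changing their signs, we may assume that $\bar x=(\rho_1,\dots,\rho_s)$. Inequalities between vectors are understood componentwise. We need a matrix for which the strong entries mask the weak ones, so that the delays add up. It is built from the Hardy-type kernel
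\[
\Gamma_{ij}=\frac{\rho_i\rho_j}{r^2_{\max(i,j)}},\qquad G=\Big(I+\frac14\Gamma\Big)^{-1}.
\]

\begin{lemma}\label{lem-hardy}
We have $\frac12I\le G\le I$. If $x\ge0$ and $x_j=0$, then $[G(\bar x-x)]_j\ge0$.
\end{lemma}
{\bf Proof.} Put $d_i=r_i^{-2}-r_{i+1}^{-2}$ for $i<s$, and $d_s=r_s^{-2}$. Then $\Gamma=U{\rm diag}(d)U^*$, where $(Uf)_j=\rho_j\sum_{i\ge j}f_i$. So $\Gamma$ is positive definite, and its inverse $Q$ has the quadratic form
\[
\langle Qf,f\rangle=\sum_{i<s}\frac1{d_i}\Big(\frac{f_i}{\rho_i}-\frac{f_{i+1}}{\rho_{i+1}}\Big)^2+\frac1{d_s}\Big(\frac{f_s}{\rho_s}\Big)^2.
\]
For the positive vector $\phi_j=\rho_j/r_j$, the inequality $\rho_j^2\le2r_j(r_j-r_{j-1})$ gives
\[
(\Gamma\phi)_i=\rho_i\Big(\frac1{r_i^2}\sum_{j\le i}\frac{\rho_j^2}{r_j}+\sum_{j>i}\frac{\rho_j^2}{r_j^3}\Big)\le\rho_i\Big(\frac2{r_i}+\frac2{r_i}\Big)=4\phi_i.
\]
By the Schur test $\|\Gamma\|\le4$, which proves the first claim.

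The matrix $W=Q+I/4$ is positive definite, with nonpositive off-diagonal entries. Its inverse therefore has nonnegative entries. Indeed, if $Wf\ge0$ and $f_-=\max(-f,0)$, then $0\le\langle Wf,f_-\rangle\le-\langle Wf_-,f_-\rangle$, so $f\ge0$. Now
\[
G=W^{-1}Q=I-\tfrac14W^{-1},
\]
so the off-diagonal entries of $G$ are nonpositive. The last column of $\Gamma$ is a positive multiple of $\bar x$, so $Q\bar x\ge0$ and $G\bar x\ge0$. The second claim follows from these two facts.~$\Box$

\medskip
{\bf Proof of Theorem~\ref{thm-lower}.} First take $A=\sigma G^{1/2}$. Consider \eqref{scheme} in case (a) or (b), and put $g_k=A^*z_k$. We have $\|A\|\le1$ and $\|y\|\le\tau/4$. By Lemma~\ref{lem-contr}, $\|v_k\|\le\tau/4$ and $\|Mu_k\|\le|u_k|\le h\tau/4$. Hence
\begin{equation}\label{close}
\|g_k-\tau\xi_k\|\le\tau/2,\qquad g_k-g_{k-1}=h\sigma^2G(\bar x-x_k),\qquad\|g_k-g_{k-1}\|\le\tau/4.
\end{equation}
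We claim that for all $k$,
\begin{equation}\label{pos}
x_k\ge0,\qquad g_k\ge0,\qquad g_{k,j}\ge\tau/2\ \hbox{ if }x_{k,j}>0.
\end{equation}
This holds for $k=0$, where $x_0=0$ and $g_0$ is $0$ or $h\sigma^2G\bar x$. If $g_{k-1}\ge0$, then all $g_{k,j}\ge-\tau/4$. By \eqref{close} this excludes $\xi_{k,j}=-1$, so $x_k\ge0$. Where $x_{k,j}>0$, \eqref{close} gives $g_{k,j}\ge\tau/2$. Where $x_{k,j}=0$, Lemma~\ref{lem-hardy} gives $g_{k,j}\ge g_{k-1,j}\ge0$. This proves \eqref{pos}.

Summing the identity in \eqref{close} and using $x_i\ge0$, we get $G^{-1}g_k\le\sigma^2(k+1)h\bar x$. For $k\ge1$, the first component of this inequality and \eqref{pos} yield
\begin{equation}\label{time}
2\sigma^2kh\ge\frac14\sum_{j=1}^s\frac{\rho_jg_{k,j}}{r_j^2}\ge\frac\tau8\sum_{j\notin I}\frac{\rho_j}{r_j^2},\qquad I=\{j:\ x_{k,j}=0\}.
\end{equation}
Suppose that $\|x_k-\bar x\|\le\sqrt2\delta$, which forces $k\ge1$. Let $i$ be the first index with $r_i>2\delta$. Then $\sum_{j\in I}\rho_j^2\le r_i^2/2\le\sum_{j\le i,\,j\notin I}\rho_j^2$. Since $\rho_jr_j^2$ increases with $j$,
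\[
\sum_{j\ge i,\ j\in I}\frac{\rho_j}{r_j^2}\le\frac1{2\rho_i}\le\sum_{j\le i,\ j\notin I}\frac{\rho_j}{r_j^2}.
\]
Therefore $H(2\delta)\le2\sum_{j\notin I}\rho_j/r_j^2$, and \eqref{time} gives $\sigma^2kh\ge\tau H(2\delta)/32$. If the solution of \eqref{ode} has $\|x(t)-\bar x\|\le\delta$, the same conclusion applies to case (a) with $h=t/k$ and $k$ large. For both \eqref{ode} and \eqref{gelma}, we have shown that
\begin{equation}\label{T1}
\sigma^2T(\delta)\ge T_1:=\tau H(2\delta)/32.
\end{equation}

Next take $A=\sigma I$. We claim that
\begin{equation}\label{T2}
\sigma^2T(\delta)\ge T_2:=\log(\rho_s/\delta)-9.
\end{equation}
We may assume that $\delta<\rho_s$. The components decouple, and the last one starts at zero and tends to $\rho_s$ by Theorem~\ref{thm-upper}. Let $t_0$ be the last time at which it is nonpositive, so that $t_0<T(\delta)$. From then on it obeys a linear system with the eigenvalues $\lambda_0$, $\bar\lambda_0$, or the explicit Euler discretization of that system, where
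\[
\lambda_0=-\frac{\sigma^2}2+i\sigma\sqrt{1-\frac{\sigma^2}4}.
\]
Its error thus equals ${\rm Re}(\alpha e^{\lambda(t-t_0)})$ with $|\alpha|\ge\rho_s$. Here $\lambda=\lambda_0$ for \eqref{ode}, and $\lambda=h^{-1}\log(1+h\lambda_0)$ for \eqref{gelma}. Since $h\le1/2$ and $|1+h\lambda_0|^2=1-h(1-h)\sigma^2$, in both cases ${\rm Re}\,\lambda\ge-\sigma^2$ and ${\rm Im}\,\lambda\ge\sigma/2$. In the discrete case the phase advances by at most $\pi/4$ per step. So at some time in $[T(\delta),T(\delta)+8/\sigma]$ the cosine of the phase has modulus at least $1/2$. This gives $\delta\ge\frac12\rho_se^{-\sigma^2T(\delta)-8}$, and \eqref{T2} follows.

Finally, $2\delta\le\|\bar x\|/2$ implies
\[
\tau H(2\delta)\ge\frac{\tau}{\rho_s\|\bar x\|^2}\sum_{r_j>2\delta}\rho_j^2\ge\frac{3\tau}{4\rho_s}\ge\frac{3\|\bar x\|}{\rho_s}.
\]
Hence $\log(\|\bar x\|/\delta)\le T_2+9\|\bar x\|/\rho_s\le T_2+3\tau H(2\delta)$, and
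\[
\log\frac{\|\bar x\|}{\delta}+\tau H(2\delta)\le T_2+128\,T_1\le129\max(T_1,T_2).
\]
We choose the first matrix if $T_1\ge T_2$, and the second otherwise.~$\Box$

\section{Conclusions}\label{sec:concl}

The convergence time of \eqref{ode} and of GeLMA is bounded by a logarithmic term plus a delay proportional to $\tau H$, with factors given by the conditioning of \eqref{l1} and the initial error. Increasing $\tau$ reduces $\Lambda$ until it is comparable to $K$, which is consistent with the speed-up observed in \cite{MNPR}. For large $\tau$, however, the delay grows linearly in $\tau$. The restarted methods of \cite{Col,RBA} avoid this delay, and Theorem~\ref{thm-lower} shows that the method with a large fixed $\tau$ does not.

We have proved optimality for $x_0=0$ and $\tau\ge4\|\bar x\|$, for each signal and the worst matrix, up to universal factors in the time and in the accuracy. These factors have not been optimized. We do not know whether the upper bound is sharp for small $\tau$, or whether the factor $\log s$ persists for random matrices.

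\end{document}
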